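# Chaos in Flow Matching and Its Absence under Optimal Transport

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under smoothness assumptions, Fukumizu et al. showed that Optimal Transport Conditional Flow Matching (OT-CFM) has terminal Lyapunov exponents $0$ along the data manifold and $-1$ across it, as diffusion models do on regular data. We ask whether the absence of positive exponents is a property of flow matching or of optimal transport. We prove that flow matching with the independent coupling, equivalently the probability flow ODE of a diffusion model, can be chaotic. There are data supported on a plane for which almost every trajectory has a positive terminal exponent. There are also mixtures of unit Gaussians in $\mathbb R^d$, with means of norm at most $\sqrt d$, whose sampler has a Jacobian of norm at least $\exp(d^{1/300})$ at a typical seed. For the OT sampler this norm is $O(d)$. No finite batch size removes this finite-time instability from minibatch OT-CFM. In the other direction, we bound the Lyapunov spectrum for arbitrary data, which limits the mean of the top exponent to $O(\sqrt d)$.

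## 1 Introduction

Diffusion models [19] and flow matching (FM) [1, 16] turn a Gaussian seed into a sample by solving an ODE. The vector field depends on how noise and data are coupled. The usual choice is the independent coupling, while OT-CFM [18, 21] uses optimal transport (OT) within minibatches. In experiments these samplers are remarkably stable [5].

Lyapunov exponents give a way to describe this stability. Chandramoorthy and de Clercq [6] use them to explain why errors move samples along the data manifold. Fukumizu et al. [10] write the population OT field as a proximal operator and, under partial smoothness, find the exponents $0$ and $-1$. They note the agreement with diffusion models and argue that minibatch OT behaves similarly.

These results leave open whether an exact generative flow can be chaotic. Large derivatives at exceptional seeds are familiar, since a trajectory that runs between two modes is unstable. Our question concerns *typical* seeds. It matters for error analysis, where one would like to replace exponential Grönwall factors by polynomial bounds along typical trajectories. We show that this is impossible in general.

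This paper makes four contributions.

- For arbitrary data, the spectrum of the independent coupling lies, in mean square and asymptotically, in the ball whose boundary passes through $\{-1,0\}^d$ (Theorem 3.1).
- On a flat manifold of any dimension $m\ge2$, an arbitrarily small loss of dimension can make the top terminal exponent positive almost surely (Theorem 3.2).
- For Gaussian mixtures, the typical sensitivity of the sampler can be exponential in a power of $d$, whereas that of the OT sampler is at most linear (Theorem 4.1).
- The finite-time instability occurs for minibatch OT-CFM at every batch size (Corollary 4.2).

All vector fields below are exact, with no learning or discretization error.

## 2 Formulation of Flow Matching via Denoisers

### 2.1 The flow and its exponents

Let $X_0\sim N(0,I_d)$ be coupled with $X_1\sim P_1\in\mathcal P_2(\mathbb R^d)$. We write $\gamma_\sigma$ for the density of $N(0,\sigma^2I)$, and $\|\cdot\|$, $\|\cdot\|_F$ for the operator and Frobenius norms.

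For the affine path $x_t=(1-t)x_0+tx_1$, put $\sigma=(1-t)/t=e^{-s}$ and $z=x_t/t$. The FM equation becomes
$$
z'(s)=Q_s(z)-z,\qquad Q_s(z):=\mathbb E[X_1\mid X_1+\sigma X_0=z]. \tag{1}
$$
We start it from the law of $X_1+\sigma X_0$. The fields considered here are locally Lipschitz, so almost every trajectory exists for all time and has this law at every $s$ [2, Proposition 8.1.8].

Fix $s_0<s_1$ and put $T=s_1-s_0$. Let $J$ be the Jacobian of the flow from $s_0$ to $s_1$, with singular values $e^{T\lambda_1}\ge\dots\ge e^{T\lambda_d}$. The top *terminal exponent* is
$$
\lambda_\infty:=\liminf_{s_1\to\infty}\lambda_1 .
$$
It does not depend on $s_0$. The time $-\log(1-t)$ used in [10] equals $s+o(1)$, so the two normalizations agree.

### 2.2 Population OT coupling

For this coupling, $Q_s=\operatorname{prox}_{\sigma\phi}$ with $\phi$ convex [10, Lemma 2.1], and the sampler is the Brenier map $\nabla\Psi$. The following facts are standard. The first is essentially the one-sided Lipschitz estimate in [10].

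**Proposition 2.1.** *For the population OT coupling and any $P_1$, we have $-1\le\lambda_i\le0$ wherever $J$ exists. Moreover, $\mathbb E\|D^2\Psi(X_0)\|\le\mathbb E\langle X_0,X_1\rangle$.*

*Proof.* A proximal operator satisfies $0\le\langle Q_s(z)-Q_s(\bar z),z-\bar z\rangle\le|z-\bar z|^2$, which gives the first claim. The Alexandrov Hessian is positive semidefinite, and its trace is at most the distributional Laplacian of $\Psi$. Gaussian integration by parts gives the second. ∎

### 2.3 Independent coupling

Here (1) is the probability flow ODE:
$$
Q_s(z)-z=\sigma^2\nabla\log(P_1*\gamma_\sigma)(z),\qquad
\Sigma_s:=DQ_s=\sigma^{-2}\operatorname{Cov}(X_1\mid z)\succeq0 .
$$
Let $\mathcal I(s)$ be the mutual information between $X_1$ and $X_1+\sigma X_0$. The classical formulas for the first two derivatives of entropy along the heat flow [11, 22] read
$$
\mathcal I'(s)=\mathbb E\operatorname{tr}\Sigma_s\in[0,d],\qquad
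\frac{d}{ds}\mathbb E\operatorname{tr}\Sigma_s=2\,\mathbb E\bigl(\operatorname{tr}\Sigma_s-\|\Sigma_s\|_F^2\bigr). \tag{2}
$$

## 3 Terminal Lyapunov Exponents of the Independent Coupling

### 3.1 A constraint for arbitrary data

**Theorem 3.1.** *For the independent coupling and any $P_1$, we have $\lambda_d\ge-1$ and*
$$
\mathbb E\sum_i(1+\lambda_i)=\frac{\mathcal I(s_1)-\mathcal I(s_0)}{T},\qquad
\mathbb E\sum_i\Bigl(\lambda_i+\frac12\Bigr)^2\le\frac d4+\frac d{2T}. \tag{3}
$$
*Let $d_1$ be any limit point of $\mathcal I(s)/s$ as $s\to\infty$, that is, an information dimension of $P_1$. Then*
$$
\mathbb E\lambda_\infty\le\min\Bigl\{\sqrt{d_1}-1,\ \sqrt{d-d_1},\ \tfrac12(\sqrt d-1)\Bigr\}. \tag{4}
$$

*Proof.* We have $J'=(\Sigma_s-I)J$. At almost every time there is an orthonormal basis $(u_i)$ of left singular vectors for which the $i$-th log singular value has derivative $\langle u_i,\Sigma_su_i\rangle-1$. Hence $\lambda_d\ge-1$, and Jensen's inequality gives
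$$
\sum_i(1+\lambda_i)=\frac1T\int\operatorname{tr}\Sigma_s\,ds,\qquad
\sum_i(1+\lambda_i)^2\le\frac1T\int\|\Sigma_s\|_F^2\,ds .
$$
Taking expectations and using (2), we obtain the identity in (3) and
$$
\mathbb E\sum_i\lambda_i(1+\lambda_i)\le\frac{\mathbb E\operatorname{tr}\Sigma_{s_0}-\mathbb E\operatorname{tr}\Sigma_{s_1}}{2T}\le\frac d{2T}.
$$
This is the inequality in (3).

Along a sequence that realizes $d_1$, the means of $(1+\lambda_1)^2$, $\lambda_1^2$ and $(\lambda_1+\frac12)^2$ are therefore at most $d_1$, $d-d_1$ and $d/4$, up to $o(1)$. Fatou's lemma gives (4). ∎

The manifold spectra, with every $\lambda_i\in\{-1,0\}$, attain equality in (3) as $T\to\infty$. For $d\ge2$ the inequality also leaves room for positive exponents.

### 3.2 Positive exponents on a flat manifold

**Theorem 3.2.** *Let $2\le m\le d$ and $\varepsilon>0$. There are $\lambda_*>0$ and a distribution $P_1$ with moments of all orders such that:*

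1. *the support of $P_1$ is an $m$-dimensional linear subspace;*
2. *$P_1(B(x,r))\le Cr^{m-\varepsilon}$ for all $x$ and all $r\le1$;*
3. *for the independent coupling, $\lambda_\infty\ge\lambda_*$ almost surely.*

For $m<d$, these data satisfy assumption (M) of [10], and their population OT flow has no positive exponent.

Neither $m\ge2$ nor $\varepsilon>0$ can be dropped. The flow splits into tangential and normal factors. Applied in $\mathbb R^m$, the bound (4) gives $\mathbb E\lambda_\infty\le0$ if $m=1$ or if $P_1$ has a bounded density on the subspace.

The proof is in Appendix A. A weak ripple in the density gives a tangent vector a mean-zero kick. If the kick is mostly perpendicular to the vector, its logarithmic length increases on average. We place such a ripple at every scale, oriented according to the vector that arrives there. Since this vector depends on all the ripples, the orientations are found as a fixed point.

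## 4 Gaussian Mixtures and Minibatch OT-CFM

In high dimension, instability appears in bounded time and for smooth data. Let $Y\sim\mu$ be bounded, let $P_1=\mu*\gamma_1$, and let $W\sim N(0,I_d)$ be independent of $Y$. With $\beta=(1+\sigma^2)^{-1/2}$ and $x=\beta z$, equation (1) for the independent coupling becomes
$$
\frac{dx}{d\beta}=f_\beta(x):=\mathbb E[Y\mid\beta Y+W=x],\qquad
Df_\beta=\beta\operatorname{Cov}(Y\mid x)\succeq0 . \tag{5}
$$
The sampler $\Phi$ is the flow of (5) from $\beta=0$ to $\beta=1$. Since $Df_\beta\succeq0$, this flow never shortens a tangent vector.

Equation (5) is also equation (1) for the data $\mu$ itself, with $\sigma=1/\beta$ and $z=x/\beta$.

**Theorem 4.1.** *Let $P_1=\mu*\gamma_1$, where $\mu$ is supported in the ball of radius $\sqrt d$ about the origin.*

*(a) For every such $\mu$, $\mathbb E\log^2\|D\Phi(X_0)\|\le d/4$. The OT sampler satisfies $\mathbb E\|D^2\Psi(X_0)\|\le\sqrt2\,d$.*

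*(b) There are finitely supported $\mu=\mu_d$ such that*
$$
\mathbb P\bigl(\|D\Phi(X_0)\|\ge\exp(d^{1/300})\bigr)\longrightarrow1\qquad(d\to\infty).
$$

*Proof of (a).* Applied to $\mu$, (2) gives $\frac d{d\beta}\mathbb E\operatorname{tr}\operatorname{Cov}(Y\mid x)=-2\beta\,\mathbb E\|\operatorname{Cov}(Y\mid x)\|_F^2$. By Grönwall's and the Cauchy–Schwarz inequalities,
$$
\mathbb E\log^2\|D\Phi\|\le\frac12\int_0^1\beta\,\mathbb E\|\operatorname{Cov}(Y\mid x)\|_F^2\,d\beta\le\frac14\mathbb E|Y|^2\le\frac d4 .
$$
The OT bound follows from Proposition 2.1 and $\mathbb E|X_1|^2\le2d$. ∎

Part (b) is proved in Appendix B. The mean $Y$ is a sum of polynomially many codewords, which the denoiser identifies one after another in short time windows. Each identification runs in many blocks of coordinates at once. In a few blocks two candidates nearly tie, and the flow stretches strongly there. Random rotations make the stretches multiply. Thus a typical trajectory is exceptional in some block at every stage.

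We next consider the expected batch OT plan [4]. This is the law of a uniformly chosen pair from the optimal matching of two independent batches of size $B$.

**Corollary 4.2.** *There is a sequence $\varepsilon_d\to0$ with the following property. For every large $d$ and every $B\ge1$, some $P_1\in\mathcal P_2(\mathbb R^d)$ has an expected batch flow whose Jacobian between $t=1/3$ and $t=1/2$ satisfies*
$$
\mathbb P\bigl(\|J\|\ge\exp(d^{1/300})\bigr)\ge1-\varepsilon_d .
$$

The population OT flow for the same data has $\|J\|\le1$. Here $P_1$ depends on $B$, so there is no conflict with the convergence theorem of [10], in which the data are fixed. The proof is in Appendix C.

## 5 Related work

**Stability of generative flows.** The closest works are [6, 10]. Dooms [9] studies Lyapunov spectra of the discrete denoising chain through patch covariances. The sampler $\Phi$ is the heat flow map of Kim and Milman [13], which in general differs from the OT map [14]. Upper bounds on its Lipschitz constant appear in [17, 20]. For the mixtures of Theorem 4.1, the bound in [17] is $e^{O(d)}$. We know of no earlier proof of a positive terminal exponent, or of superpolynomial sensitivity at typical seeds for such mixtures.

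**Random flows.** Isotropic Brownian gradient flows have a positive top exponent exactly in dimensions above four [3, 15]. The second-order calculation in Appendix A is the same mechanism, and adapting the orientations makes it work in the plane. Controlling logarithmic stretching by an integral norm of the velocity gradient, as in Theorem 3.1, is familiar from [7].

**Coding theory.** Lemma B.1 consists of standard soft-covering [8] and decoding arguments. The sum of codewords is a superposition code [12]. What we add is the analysis of the stretching during decoding, and of how it accumulates.

## 6 Conclusions

The proximal form of the population OT field excludes chaos for all data. The independent coupling has no such protection, either at the terminal time in the plane or in bounded time for Gaussian mixtures.

We have not determined the optimal power between $1/300$ and $1/2$ in Theorem 4.1, whose mixtures have superpolynomially many components. Positive terminal exponents for batch sizes $B\ge2$ also remain open.

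## A Proof of Theorem 3.2

We construct a measure $\nu$ for $m=d=2$. The general case follows by taking $\nu\otimes N(0,I_{m-2})\otimes\delta_0$, since product data give a product flow. Note that $|ds|=d\sigma/\sigma$.

**Step 1: A periodic ripple.** Fix a nonzero $\chi\in C_c^\infty((0,1)^2)$. For $u$ in the closed unit disc $\mathbb D$, let $e$ be $u$ rotated by $\pi/3$. On the unit square set
$$
\psi_u(x)=\kappa^{-2}\chi(x)\cos(\kappa\langle e,x\rangle),\qquad\theta_u=1-a\Delta\psi_u ,
$$
and extend both functions $\mathbb Z^2$-periodically. The function $\theta_u$ is smooth in $(u,x)$, has mean one, and equals one near the grid lines. For small $a>0$ it takes values in $[1/2,2]$.

The field $b^u_\sigma=\sigma^2\nabla\log(\theta_u*\gamma_\sigma)$ and each of its derivatives in $(u,x)$ are bounded by $C\sigma^2e^{-c\sigma^2}$. Its flow from $s=-\infty$ to $s=+\infty$ is therefore a diffeomorphism $F_u$, smooth in $(u,x)$. It sends Lebesgue measure to $\theta_u\,dx$, and $F_u-\mathrm{id}$ is periodic. Since $\partial_\sigma\gamma_\sigma=\sigma\Delta\gamma_\sigma$, expansion in $a$ gives
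$$
DF_u=I+aD^2\psi_u+O_\kappa(a^2),\qquad
D^2\psi_u=-\chi\cos(\kappa\langle e,x\rangle)\,ee^\top+O(1/\kappa).
$$

Let $|u|=1$ and write $DF_u(x)u=u+\zeta(x)$. By periodicity, $\zeta$ has mean exactly zero. Also
$$
\log|u+\zeta|=\langle u,\zeta\rangle+\tfrac12\bigl(\langle u^\perp,\zeta\rangle^2-\langle u,\zeta\rangle^2\bigr)+O(|\zeta|^3).
$$
Using $\langle e,u\rangle^2=1/4$ and $\langle e,u^\perp\rangle^2=3/4$, we find, uniformly in $u$,
$$
\int_{[0,1]^2}\log|DF_u\,u|\,dx=\frac{a^2}{32}\Bigl(\int\chi^2+O(1/\kappa)\Bigr)+O_\kappa(a^3).
$$
Fix $\kappa$ large and then $a$ small. The smooth periodic function $G(u,y)=\log|DF_u(F_u^{-1}y)\,u|$ then satisfies
$$
\int_{[0,1]^2}G(u,y)\,\theta_u(y)\,dy\ge2g\qquad(|u|=1) \tag{6}
$$
for some $g>0$. From now on, $C$ depends only on $\chi,\kappa,a$.

**Step 2: The cascade and the fixed point.** Let $\Lambda$ be a large integer and $L=\Lambda^4$. A square of *level* $j\ge0$ is a half-open grid square $\Omega$ of side $L^{-j}$, with center $x_\Omega$. A *control* is a family $\mathbf u=(u_\Omega)\in\prod_\Omega\mathbb D$, indexed by the squares of all levels.

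Let $\rho_0$ be the probability density proportional to $e^{-|k|/L}$ on $k+[0,1)^2$, $k\in\mathbb Z^2$. On each child $\Omega'$ of a level-$j$ square $\Omega$, let $\rho_{j+1}$ be $\rho_j$ times the average of $\theta_{u_\Omega}(L^j\cdot)$ over $\Omega'$. This preserves the mass of $\Omega$, so $\rho_j$ converges weakly to a measure $\nu$.

The measure $\nu$ has full support and exponential tails. Since $\rho_j\le2^j$, we have $\nu(B(x,r))\le C_Lr^{2-\log2/\log L}$. This gives item 2 for large $L$. It also shows that $\nu$ does not charge lines, so $\nu(\Omega)=\int_\Omega\rho_j$ at level $j$.

For touching squares of level $j$,
$$
|\log\rho_j(\Omega)-\log\rho_j(\Omega')|\le C/L. \tag{7}
$$
If they have the same parent, this follows from the smoothness of $\theta_u$. Otherwise both of their last factors equal one, and we use induction.

Put $\sigma_j=\Lambda L^{-j}$, and let $\Phi_j$ be the flow of $b_\sigma=\sigma^2\nabla\log(\nu*\gamma_\sigma)$ from $\sigma_j$ to $\sigma_{j+1}$. By (7) at level zero, this field and its derivatives are bounded for $\sigma$ in compact subsets of $(0,\infty)$. Hence $\Phi_j$ is a diffeomorphism. Define unit vector fields by
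$$
U_0\equiv(1,0),\qquad U_{j+1}(\Phi_j(x))=\frac{D\Phi_j(x)U_j(x)}{|D\Phi_j(x)U_j(x)|}.
$$

The measure $\nu$ depends weakly continuously on $\mathbf u$ in the product topology. Therefore $b_\sigma$ and its derivatives depend continuously on $\mathbf u$, locally uniformly, and so does each $U_j(x_\Omega)$. The set of controls is compact and convex. The Schauder–Tychonoff theorem gives a control with
$$
u_\Omega=U_j(x_\Omega)\quad\text{for every $j$ and every level-$j$ square }\Omega. \tag{8}
$$
We fix this control.

**Step 3: Comparison with the periodic ripple.** Use coordinates in which level-$j$ squares have side one. We prove by induction on $j$ that
$$
\operatorname{Lip}(U_j)\le\Lambda^{-3/2}, \tag{9}
$$
and that for every $x$, with $u=U_j(x)$,
$$
|\Phi_j(x)-F_u(x)|+\|D\Phi_j(x)-DF_u(x)\|\le C\Lambda^{-1/2}. \tag{10}
$$

Estimate (9) holds for $j=0$. Assume it for $j$ and fix $x$. Multiplying $\nu$ by a constant does not change the field, so we may assume $\rho_j(x)=1$. Let $\Theta=\theta_{u_\Omega}$ on each unit square $\Omega$, and write
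$$
\nu-\theta_u=(\nu-\rho_j\Theta)+(\rho_j-1)\Theta+(\Theta-\theta_u).
$$
By (7)–(9), at distance $r$ from $x$ these terms have the following properties.

- The first has zero mass, and total variation at most $CL^{-2}e^{Cr/L}$, on each square of side $1/L$.
- The second is bounded by $CL^{-1}(1+r)e^{Cr/L}$.
- The third is bounded by $C\Lambda^{-3/2}(1+r)$ and has mean zero on each unit square.

In a convolution with $\sigma^kD^k\gamma_\sigma$, zero mass on squares of side $\ell\le\sigma$ gains a factor $C\ell/\sigma$. We use this for the first term, and for the third when $\sigma\ge1$. For $\Lambda/L\le\sigma\le\Lambda$ and $z$ within a fixed distance of $x$, we obtain
$$
\sigma^k\bigl|D^k\bigl((\nu-\theta_u)*\gamma_\sigma\bigr)(z)\bigr|\le C\eta(\sigma)\quad(k\le3),\qquad
\eta(\sigma):=\frac1{L\sigma}+\Lambda^{-3/2}.
$$
Since $\eta\le2/\Lambda$ and $\theta_u*\gamma_\sigma\ge1/2$, it follows that
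$$
|D^k(b_\sigma-b^u_\sigma)(z)|\le C\sigma^{1-k}\eta(\sigma)\qquad(k\le2).
$$
The integral of the right side against $d\sigma/\sigma$ over $[\Lambda/L,\Lambda]$ is $O(\Lambda^{-1/2})$ for $k=0,1$, and $O(L\Lambda^{-2})$ for $k=2$.

The field $b^u$ and its derivatives have bounded time integrals, and contribute $O(\Lambda^{-6})$ outside this interval. By Grönwall's inequality, the true trajectory stays within $C\Lambda^{-1/2}$ of the periodic one, and hence within a fixed distance of $x$. The first two variational equations then give (10) and
$$
\|D\Phi_j\|+\|(D\Phi_j)^{-1}\|\le C,\qquad\|D^2\Phi_j\|\le CL\Lambda^{-2}.
$$
Thus $\operatorname{Lip}(U_{j+1})\le C(\Lambda^{-3/2}+L\Lambda^{-2})\le L\Lambda^{-3/2}$ for large $\Lambda$. After rescaling, this is (9) at level $j+1$.

**Step 4: Almost-sure growth.** Return to the original coordinates, and let $z_j$ be the position at $\sigma_j$. By (10), $|z_{j+1}-z_j|\le CL^{-j}$. Hence $z_j$ converges to a point $z_\infty$ with law $\nu$, and $|z_j-z_\infty|\le CL^{-j}$.

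Let $\Omega_j$ be the level-$j$ square containing $z_\infty$. By (8)–(10),
$$
\log|D\Phi_j(z_j)U_j(z_j)|=G_j+O(\Lambda^{-1/2}),\qquad G_j:=G\bigl(u_{\Omega_j},L^jx_{\Omega_{j+1}}\bigr).
$$
The variable $G_j$ is bounded and is determined by $\Omega_{j+1}$. The definition of $\nu$ and (6) give $\mathbb E[G_j\mid\Omega_j]\ge2g-C/L$. For large $\Lambda$, the strong law for bounded martingale differences yields
$$
\liminf_{n\to\infty}\frac1n\log\bigl|D(\Phi_{n-1}\circ\dots\circ\Phi_0)(z_0)\,U_0\bigr|\ge g\quad\text{a.s.}
$$
Each stage lasts for time $\log L$, during which logarithmic length decreases at rate at most one. Therefore $\lambda_\infty\ge g/\log L$. ∎

## B Proof of Theorem 4.1(b)

Let $h$ be a large integer and set
$$
n=h^4,\quad R=h^{26},\quad K=\lfloor h^{1/10}\rfloor,\quad\delta=h/n,\quad w_0=h^{-2/5},\quad w_1=\frac1{8K}.
$$
We work in dimension $d=nR=h^{30}$. Constants $c,C>0$ are absolute and may change from line to line. For $w\in\{w_0,w_1\}$ we have $w^2h\ge h^{1/5}$, so powers of $h$ can be absorbed into $e^{-cw^2h}$.

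We often use the following fact. For $\beta<\beta'$, an observation $\beta Y+W$ can be obtained from $\beta'Y+W$ by multiplying by $\beta/\beta'$ and adding independent Gaussian noise of variance $1-\beta^2/\beta'^2$. We call this *degrading* the observation.

### B.1 A code with a sharp threshold

**Lemma B.1.** *Let $\beta_*\in[1/2,1]$ and $N=\lceil e^{\beta_*^2h/2}\rceil$. There are $\xi_1,\dots,\xi_N\in\mathbb R^n$ with the following properties, where $\xi$ is uniform among them and $w\in\{w_0,w_1\}$.*

*(a) $|\langle\xi_a,\xi_b\rangle-h\mathbf 1_{a=b}|\le1$ for all $a,b$.*

*(b) For $0\le\beta\le\beta_*-w$, the law of $\beta\xi+W$ is within $e^{-cw^2h}$ of $N(0,(1+\beta^2\delta)I_n)$ in total variation.*

*(c) For $\beta\ge\beta_*+w$, one can recover $\xi$ from $\beta\xi+W$ with error probability at most $e^{-cw^2h}$.*

*Proof.* Draw the $\xi_a$ independently from $N(0,\delta I_n)$. By Bernstein's inequality, (a) fails with probability at most $2N^2e^{-cn/h^2}=o(1)$.

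For (b), by degrading it suffices to take $\beta=\beta_*-w$. Let $q$ be the Gaussian density in (b), let $\ell(y,x)=\gamma_1(x-\beta y)/q(x)$, and let $G\sim N(0,\delta I_n)$. Split $\ell$ at a level $A$, bounding the upper part by its mean and the lower part by its variance. This gives
$$
\mathbb E\int\Bigl|\frac1N\sum_a\ell(\xi_a,x)-1\Bigr|\,q(x)\,dx\le2\,\mathbb P\bigl(\ell(G,\beta G+W)>A\bigr)+\sqrt{A/N}.
$$
The variable $\log\ell(G,\beta G+W)$ has the law of $\frac n2\log(1+\beta^2\delta)+\alpha\langle W',W''\rangle$. Here $W',W''$ are independent standard Gaussians and $\alpha^2=\beta^2\delta/(1+\beta^2\delta)$.

The first summand is at most $\beta^2h/2$. The second has moment generating function $(1-t^2\alpha^2)^{-n/2}\le e^{t^2h}$ for $|t|\le1$. With $\log A=\beta^2h/2+wh/8$, the displayed bound is at most $2e^{-w^2h/256}+e^{-wh/16}$. By Markov's inequality, some code satisfies (a), and (b) for both values of $w$.

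For (c), take $\beta=\beta_*+w$ and select the index with $\langle\xi_a,x\rangle>(\beta_*+w/2)h$. By (a), the true index fails this test with probability at most $e^{-cw^2h}$. Some other index passes it with probability at most $CNe^{-(\beta_*+w/2)^2h/2}\le e^{-cwh}$. ∎

### B.2 Stretching near a tie

**Lemma B.2.** *Consider the flow (5) with $Y=\xi$, started at $\beta_*$ from the law of $\beta_*\xi+W$. With probability at least $h^{-25}$, its Jacobian over $[\beta_*,\beta_*+h^{-1/2}]$ has norm at least $h^{16}$.*

*Proof.* Define
$$
E_a=\langle\xi_a,x\rangle-\tfrac\beta2|\xi_a|^2,\qquad\ell_a=N^{-1}e^{\beta E_a},\qquad\pi_a=\ell_a\Big/\sum_i\ell_i .
$$
The $\pi_a$ are the posterior weights, and $\beta\xi+W$ has density $\gamma_1\sum_a\ell_a$. Along a trajectory, Lemma B.1(a) gives
$$
\Bigl|\frac d{d\beta}(E_a-E_b)-h(\pi_a-\pi_b)\Bigr|\le3. \tag{11}
$$

**Ties have polynomial probability.** Fix $a\ne b$, take $\beta=\beta_*$, and put $e=(\xi_a-\xi_b)/|\xi_a-\xi_b|$. The hyperplane $\{E_a=E_b\}$ has normal $e$ and lies at distance $O(h^{-1/2})$ from the origin.

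Under the standard Gaussian conditioned on this hyperplane, $E_a$ has mean $-\beta_*h/2+O(1)$ and variance $h/2+O(1)$. The event $h^2\le\ell_a\le3h^2$ places its deviation from the mean in an interval of length at least one, located at $\beta_*h+2\beta_*^{-1}\log h+O(1)$. This event therefore has probability at least $cN^{-2}h^{-9/2}$.

Condition also on such a value of $E_a$. The mean of $x$ is then a combination of $\xi_a$ and $\xi_b$ with bounded coefficients, and its covariance is at most $I$. By Lemma B.1(a), $\mathbb E\ell_i\le C/N$ for $i\ne a,b$. By Markov's inequality, for a suitable constant $C_1$ the set
$$
H_{ab}=\Bigl\{\ell_a=\ell_b\in[h^2,3h^2],\ \sum_{i\ne a,b}\ell_i\le C_1\Bigr\}
$$
has Gaussian measure at least $cN^{-2}h^{-9/2}$ in the hyperplane.

Through each point of $H_{ab}$ take the segment of half-length $h^{-1/2}$ in the direction $e$. Along it, every $\ell_i$ changes by a bounded factor. The two largest weights are thus $\ell_a$ and $\ell_b$, so the slabs swept out by different unordered pairs are disjoint.

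**The other codewords stay negligible.** Follow any trajectory that starts on such a segment. By (11), the nonnegative gap $\max_kE_k-E_i$ has derivative at least $-3$ almost everywhere. Since $\beta\ge\beta_*$, this gives $\sum_{i\ne a,b}\pi_i\le Ch^{-2}$ throughout the time interval. With $r=E_a-E_b$, it follows that
$$
Df_\beta=\alpha\,ee^\top+O(1/h),\qquad\alpha=\frac{\beta|\xi_a-\xi_b|^2}{4\cosh^2(\beta r/2)}. \tag{12}
$$
Put $\omega=\beta_*h/2$. Then $\|Df_\beta\|\le1.1\,\omega$ along all these trajectories, and $\alpha\ge0.95\,\omega$ when $|r|\le1/5$.

**A piece of each segment is stretched.** We have $\pi_a-\pi_b=(\pi_a+\pi_b)\tanh(\beta r/2)$. By (11), $|r|$ increases whenever $|r|\ge1/10$. The ends of the segment start with $r=\pm(\sqrt2+o(1))$, so they finish with opposite signs. Some point $x_*$ of the segment therefore finishes with $r=0$, and its trajectory has $|r|\le1/10$ throughout.

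Define $\vartheta$ by $e^{0.9\omega\vartheta}=h^{16}$, so that $\vartheta<h^{-1/2}$. Points of the segment within
$$
\rho=\tfrac1{20}h^{-1/2}e^{-1.1\omega\vartheta}=\tfrac1{20}h^{-1/2-176/9}
$$
of $x_*$ keep $|r|\le1/5$ for time $\vartheta$.

At these points, consider the tangent vector $v$ that starts at $e$. By (12), it stays in the cone $|v-\langle v,e\rangle e|\le\langle v,e\rangle$, and $\langle v,e\rangle$ grows at exponential rate at least $0.9\,\omega$. Its length reaches $h^{16}$ and never decreases afterwards.

On the slabs we have $\sum_i\ell_i\ge1$, and the Gaussian density in the direction $e$ is bounded below. Summing over pairs, Fubini's theorem gives probability at least $ch^{-9/2}\rho\ge h^{-25}$. ∎

### B.3 The mixture and its vector field

Let $t_j=\frac12+\frac j{2K}$, and let $\beta_j$ be the midpoint of $I_j=[t_{j-1},t_j]$ for $1\le j\le K$. Choose a code from Lemma B.1 with threshold $\beta_j$. Let $\Xi_j\in(\mathbb R^n)^R$ have $R$ independent blocks drawn from this code, independently over $j$.

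For orthogonal $d\times d$ matrices $O_1,\dots,O_K$, put
$$
S_k=\sum_{j\le k}O_j\Xi_j,\qquad Y=S_K,\qquad\mu=\operatorname{Law}(Y).
$$
Then $|Y|\le K\sqrt{R(h+1)}\le\sqrt d$. In particular,
$$
|f_\beta|\le\sqrt d,\qquad\|Df_\beta\|\le d,\qquad\|D^2f_\beta\|\le8d^{3/2}. \tag{13}
$$
Let $G_l\sim N(0,(K-l)\delta I_d)$ be independent of the other variables.

The next lemma shows that earlier codewords may be treated as known, and later ones as Gaussian. It holds for every fixed choice of the $O_j$.

**Lemma B.3.** *Let $w\in\{w_0,w_1\}$, $\beta\in[1/2,1]$ and $0\le k\le l\le K$. Suppose that $\beta_j\le\beta-2w$ for $j\le k$, and $\beta_j\ge\beta+2w$ for $j>l$. Put $Y'=S_l+G_l$ and*
$$
f^{k,l}_\beta(x;S_k)=\mathbb E[Y'\mid S_k,\ \beta Y'+W=x].
$$
*The laws of $(S_k,\beta Y+W)$ and $(S_k,\beta Y'+W)$ are within $e^{-cw^2h}$ in total variation. With probability at least $1-e^{-cw^2h}$, at $x=\beta Y+W$,*
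$$
|f_\beta-f_\beta^{k,l}|+\|Df_\beta-Df^{k,l}_\beta\|\le e^{-cw^2h}.
$$

*Proof.* **Later codewords.** Replace the summands with $j>l$ by Gaussians one at a time, applying Lemma B.1(b) in each block. This proves the total variation claim, at $\beta$ and also at $\beta+w$.

Let $p$ and $q$ be the densities of $\beta(Y-S_k)+W$ and $\beta(Y'-S_k)+W$. Degrading from $\beta+w$ to $\beta$ convolves their difference with a Gaussian of variance at least $cw$. Hence $\int|D^i(p-q)|\le\epsilon$ for $i\le2$, where $\epsilon=e^{-cw^2h}$. Also $\int|D^ip|\le h^C$.

By Markov's inequality, outside a set of $p$-probability at most $h^C\epsilon^{1/8}$,
$$
|D^i(p-q)|\le\epsilon^{1/2}p,\qquad|D^ip|\le\epsilon^{-1/8}p\qquad(i\le2).
$$
At such points, the first two derivatives of $\log p$ and $\log q$ differ by at most $C\epsilon^{1/4}$. Tweedie's formula gives
$$
\mathbb E[Y-S_k\mid S_k,x]=\frac{y+\nabla\log p(y)}\beta,\qquad y=x-\beta S_k,
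$$
and likewise for $Y'$ and $q$. This proves the required estimate with $\mathbb E[Y\mid S_k,x]$ in place of $f_\beta$.

**Earlier codewords.** We decode $\Xi_1,\dots,\Xi_k$ in order. For $\Xi_j$, degrade the observation to $\beta_j+2w$ and subtract the codewords already decoded. As above, all later summands may be replaced by Gaussians. They raise the noise variance by at most $K\delta\le h^{-2}$, so the effective signal level is at least $\beta_j+w$. Lemma B.1(c) applies in each block.

Thus $S_k$ can be recovered with error probability at most $e^{-cw^2h}$. A posterior sample of $S_k$ then differs from the true value with probability at most twice this. Since $|Y|\le\sqrt d$, conditioning on $S_k$ changes the posterior mean and covariance by at most $Cd\,e^{-cw^2h}$ in expectation. Markov's inequality and (5) finish the proof. ∎

### B.4 Accumulation of stretching

**Step 1: An auxiliary process.** Let $\tilde S_0=0$, and let $\tilde x_{1/2}$ have the law of $\frac12G_0+W$. On $I_j$, let $\tilde x$ follow the field $\tilde f_\beta=f^{j-1,j}_\beta(\,\cdot\,;\tilde S_{j-1})$. At time $t_j$, draw $\tilde S_j$ from the conditional law of $S_j$ given
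$$
S_{j-1}=\tilde S_{j-1},\qquad t_j(S_j+G_j)+W=\tilde x_{t_j}.
$$
Let $\tilde J$ solve $\tilde J'=D\tilde f_\beta(\tilde x_\beta)\tilde J$ with $\tilde J_{1/2}=I$.

Stage $j$ transports the laws of $(S_{j-1},\beta(S_j+G_j)+W)$ exactly. Passing to the next stage incurs only the total variation error of Lemma B.1(b). We apply Lemma B.3 with $w=w_1$, for which $w_1^2h\ge ch^{4/5}$. For $\beta\in I_j$, the law of $(\tilde S_{j-1},\tilde x_\beta)$ is then within $e^{-ch^{4/5}}$ of the laws of both
$$
(S_{j-1},\ \beta(S_j+G_j)+W)\qquad\text{and}\qquad(S_{j-1},\ \beta Y+W). \tag{14}
$$

Each stage has a product form. Put
$$
V=1+\beta^2(K-j)\delta,\qquad\tilde\beta=\beta/\sqrt V,\qquad y=O_j^\top(x-\beta\tilde S_{j-1})/\sqrt V .
$$
Direct differentiation gives $dy/d\tilde\beta=\mathbb E[\Xi_j\mid\tilde\beta\,\Xi_j+W=y]$, which consists of $R$ copies of the flow in Lemma B.2. We also have $|\tilde\beta-\beta|\le h^{-2}$ and $0\preceq D\tilde f_\beta\preceq(h+2)I$.

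**Step 2: Growth of the auxiliary Jacobian.** Now draw the $O_j$ independently from Haar measure. The auxiliary process up to the start of stage $j$ is independent of $O_j$.

Let $A$ be the Jacobian of stage $j$ in the frame $O_j$. It is block diagonal, its singular values are at least one, and it is a function of the initial value $y_0$ of $y$.

By (14), at $\tilde\beta=\beta_j$ the blocks of $y$ are independent with the law in Lemma B.2, up to total variation $e^{-ch^{4/5}}$. Since $Rh^{-25}=h$, at least two blocks of $A$ have norm at least $h^{16}$, except with probability $e^{-ch^{4/5}}$. On this event, choose a unit vector $v\perp y_0$ in the span of their top right singular vectors. Then
$$
|Au|\ge h^{16}|\langle v,u\rangle|\quad\text{for all }u .
$$

Follow a fixed two-dimensional tangent plane under $\tilde J$. At the start of stage $j$, choose in it a unit vector $u$ orthogonal to $\tilde x_{t_{j-1}}-t_{j-1}\tilde S_{j-1}$. Given the past and $y_0$, the vector $O_j^\top u$ is uniform on the unit sphere of $y_0^\perp$. Except with probability $Ch^{-1/2}$, we have $|\langle v,O_j^\top u\rangle|\ge(hd)^{-1/2}$, and hence
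$$
|AO_j^\top u|\ge h^{16}(hd)^{-1/2}=h^{1/2}.
$$
No vector is shortened, so area in the plane grows by a factor of at least $h^{1/2}$. Since $Kh^{-1/2}\to0$, this happens at all stages with probability $1-o(1)$. In that case
$$
\|\tilde J_1\|\ge h^{K/4}. \tag{15}
$$

**Step 3: Comparison with the true flow.** Evaluate the following integrands at $\tilde x_\beta$:
$$
\mathcal E=\int_{1/2}^1\bigl(|f_\beta-\tilde f_\beta|+\|Df_\beta-D\tilde f_\beta\|\bigr)d\beta,\qquad
\mathcal G=\int_{1/2}^1\|Df_\beta\|\,d\beta .
$$
The integrand of $\mathcal E$ is always at most $h^C(1+|\tilde x_{1/2}|)$. Lemma B.3 with $w_1$, together with (14) and the Cauchy–Schwarz inequality, gives $\mathbb E\mathcal E\le e^{-ch^{4/5}}$.

If $\beta$ is at distance at least $2w_0$ from every $\beta_j$, Lemma B.3 applies with $w_0$ and $k=l$. Then $\|Df_\beta^{k,k}\|\le K\delta$, so (13) and (14) give $\mathbb E\|Df_\beta(\tilde x_\beta)\|\le1$. The remaining times have total length at most $4Kw_0$, and there we use $\|D\tilde f_\beta\|\le h+2$. Hence $\mathbb E\mathcal G\le Ch^{7/10}$.

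By Markov's inequality, with probability $1-o(1)$,
$$
\mathcal E\le e^{-ch^{4/5}},\qquad\mathcal G\le h^{3/4}.
$$

Let $x_\beta$ solve (5) with $x_{1/2}=\tilde x_{1/2}$, and let $\hat J$ be its Jacobian over $[1/2,1]$. By (13), the distance $r=|x_\beta-\tilde x_\beta|$ satisfies
$$
r'\le\bigl(\|Df_\beta(\tilde x_\beta)\|+8d^{3/2}r\bigr)r+|f_\beta-\tilde f_\beta|(\tilde x_\beta).
$$
On the event above, a continuity argument gives $r\le e^{\mathcal G+1}\mathcal E$. Comparing the two variational equations, we obtain
$$
\|\hat J-\tilde J_1\|\le h^Ce^{3\mathcal G}\mathcal E=o(1).
$$

**Step 4: Conclusion.** For every choice of rotations, the law of $\tilde x_{1/2}$ is within $o(1)$ of that of $\frac12Y+W$. By (15) and Fubini's theorem, we can fix the rotations so that $\|\hat J\|\ge h^{K/4}-1$ with probability $1-o(1)$ under the true law.

For general $d$, take $h=\lfloor d^{1/30}\rfloor$ and pad $Y$ with zeros. Since $K\sim d^{1/300}$ and $\log h\to\infty$,
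$$
\mathbb P\bigl(\|\hat J\|\ge\exp(2d^{1/300})\bigr)\longrightarrow1. \tag{16}
$$
The flow over $[0,1/2]$ shortens no vector, so $\|D\Phi\|\ge\|\hat J\|$. ∎

## C Proof of Corollary 4.2

Take $Y\sim\mu$ from Appendix B in dimension $d-1$. For the data $\mu$, the times $t=1/3$ and $t=1/2$ correspond to $\beta=1/2$ and $\beta=1$. Between them, the Jacobian of (1) for the independent coupling is $\hat J/2$.

Let $X_1=(AU,Y)$, where $U\sim N(0,1)$ is independent of $Y$. We fix $B$ and let $A\to\infty$, so that the first coordinate decides the matching.

**Density of the plan.** By exchangeability, the density of $X_0$ given $(U,Y)=(u,y)$ under the expected batch plan is $q_A(w;u,y)=k_A(w;u,y)\gamma_1(w)$. Here $k_A/B$ is the probability that a source $w$ and a target $(Au,y)$ are matched when the other $B-1$ points of each batch are drawn at random.

Translating all sources does not change the optimal matching. Therefore
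$$
k_A(w;u,y)=B\int M_A(v;u,y)\prod_{i=2}^B\gamma_1(w+v_i)\,dv ,
$$
where $M_A\in[0,1]$ is the matching probability for the sources $0,v_2,\dots,v_B$.

As $A\to\infty$ and $u_A\to u$, for almost every $v$ the quantity $M_A(v;u_A,y)$ converges to the probability for matching by ranks of first coordinates. Write $w=(w_1,w')$. By dominated convergence, $q_A$ converges locally uniformly, together with its $w$-gradient, to a product $q(w_1;u)\gamma_1(w')$, where $q(\cdot\,;u)$ is a probability density. Both $q_A$ and its gradient are bounded by $C_{B,d}(1+|w|)\gamma_1(w)$.

**Limit of the flow.** The velocity in (1) is
$$
-\sigma\,\frac{\mathbb E[w\,q_A(w;U,Y)]}{\mathbb E[q_A(w;U,Y)]},\qquad w=\frac{z-(AU,Y)}\sigma .
$$
Derivatives in $z$ act only on $w$. After differentiating, write $z=(Aa,z')$ and substitute $U=a-\sigma w_1/A$. In the limit the integrals factor, and the integrals of $w_1$-derivatives vanish.

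Locally uniformly in $(a,z',\sigma)$, the velocity therefore stays bounded, and its last $d-1$ components converge to the independent-coupling field $b_\sigma(z')$ of $\mu$. Its Jacobian converges to $\operatorname{diag}(0,Db_\sigma(z'))$. Hence $J\to\operatorname{diag}(1,\hat J/2)$, locally uniformly in the initial value of $(a,z')$.

That initial value converges in law to $(U,Y+2W)$. By (16) in dimension $d-1$, the corollary holds for all sufficiently large $A$. ∎
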